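\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Extremum Seeking with High-Order Lie Brackets:\\
A Short Proof of Practical Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grushkovskaya and Eisa showed that extremum seeking can be practically
exponentially stable at a flat minimum of degree $m$. Their theorem concerns a
single-variable $C^m$ cost whose derivative of order $m-1$ is linear-like,
$C^m$ control vector fields, and bounded $\varepsilon$-periodic dithers that
excite a Lie bracket equal to a negative multiple of this derivative. We give a
short, self-contained proof under the same hypotheses. An explicit periodic
correction of the state satisfies a stable scalar linear equation with a small
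forcing term, so that variation of constants replaces the period-by-period
analysis. The proof gives a residual error of order $\varepsilon^{1/m}$,
uniformly in the initial time.
\end{abstract}

\section{Introduction}

We study extremum seeking (ES) systems of the control-affine form
\begin{equation}\label{sys}
\dot x=\varepsilon^{\frac1m-1}\sum_{k=1}^{n_u}f_k(x)\,v_k(t/\varepsilon),
\end{equation}
where $x$ belongs to a domain $D\subseteq\mathbb R^n$, $m\ge2$ is an integer,
$\varepsilon\in(0,1]$, and the dithers $v_k$ are bounded, measurable and
$1$-periodic. The vector fields $f_k=g_k\circ J$ use only the measured values of
a cost $J$, and the aim is to bring $x$ close to its minimizer $x^*$.

For small $\varepsilon$ and suitable dithers, the motion of~\eqref{sys} is
governed by Lie brackets of the $f_k$~\cite{KJ88,SL91}. Brackets of length two
produce gradient flows~\cite{Durr13,GZE18}, and longer ones involve higher
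derivatives of the cost~\cite{Labar19,PE23}. If
$J(x)-J(x^*)\sim|x-x^*|^m$ with $m>2$, the gradient flow converges only
polynomially. Grushkovskaya and Eisa~\cite{GE25} therefore proposed to follow
$-J^{(m-1)}$ instead. Their main result~\cite[Theorem~1]{GE25} states that this
design is semi-globally practically exponentially stable when $J^{(m-1)}$ is
linear-like.

The proof in~\cite{GE25} estimates the solution over one period by the
Chen--Fliess expansion and refers to~\cite[Theorem~3]{GZE18} for the remaining
steps. The simplest complete proof known to us is in the extended
version~\cite[Theorem~2]{GE26a}. It derives a recursion for the squared distance
to $x^*$, distinguishes two cases, iterates over the periods, and then treats
the times between sampling instants. The same scheme is applied to brackets of
mixed orders in~\cite{GE26b}.

\textbf{Motivation \& contributions.}
Our purpose is to prove the theorem without sampling the solution. We observe
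that the hypothesis on the dithers says exactly that a certain explicit function
of time and state is periodic. Its derivative along~\eqref{sys} is a telescoping
sum, and what remains is a scalar linear equation. This proves
\cite[Theorem~1]{GE25} and its multi-input version~\cite[Theorem~2]{GE25}, using
only the product rule, variation of constants, and basic existence and
continuation of solutions. As in those theorems, excitation of the bracket is a
hypothesis. Dithers with this property are constructed
in~\cite{GK14,GZ24,GE26a}.

Correcting the state by small oscillating terms is a classical idea of averaging
theory~\cite{SVM07}. Such corrections are expressed through iterated integrals
in word-series averaging~\cite{MS15}, and they underlie the repeated integration
by parts in~\cite{KJ88,SL91,Sut18}. They are used for constructive stability
estimates in~\cite{KFM24}. The closest use in ES that we know is by Abdelgalil
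and Poveda~\cite{AP24}, who construct a near-identity diffeomorphism for
brackets of length two. Our contribution is to notice that, in the setting
of~\cite{GE25}, the correction of any order can be read off from the hypothesis
and never has to be inverted.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $B_\delta(x^*)$ for the open ball of
radius $\delta$ about $x^*$, and $\partial_x h$ for the Jacobian matrix of $h$.
Further, $L_gh=(\partial_xh)g$ and $[g,h]=L_gh-L_hg$. A multi-index
$I=(i_1,\dots,i_m)$ defines the bracket
$f_I=[\dots[[f_{i_1},f_{i_2}],f_{i_3}],\dots,f_{i_m}]$. With
\[
\mu=\varepsilon^{1/m},\qquad f(s,x)=\sum_{k=1}^{n_u}f_k(x)v_k(s),
\]
system~\eqref{sys} reads $\varepsilon\dot x=\mu f(t/\varepsilon,x)$. Solutions
are understood in the sense of Carath\'eodory, and relations involving time
derivatives hold almost everywhere.

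\subsection{Lie bracket approximations}

Let $f_k\in C^m(D;\mathbb R^n)$. For $s\in[0,1]$, put $C_0(s,x)=x$ and, for
$1\le\ell\le m$,
\begin{multline}\label{C}
C_\ell(s,x)=\sum_{k_1,\dots,k_\ell=1}^{n_u}
L_{f_{k_\ell}}\cdots L_{f_{k_2}}f_{k_1}(x)\\
\times\!\!\int\limits_{s\le s_\ell\le\dots\le s_1\le1}\!\!
v_{k_1}(s_1)\cdots v_{k_\ell}(s_\ell)\,ds_1\cdots ds_\ell .
\end{multline}
Each summand is a $C^1$ function of $x$ times a Lipschitz function of $s$, and
none depends on $\varepsilon$.

After rescaling time by $\varepsilon$, the terms of length $\ell$ in the
Chen--Fliess expansion of $x(\varepsilon)$ about $x(0)=x^0$ add up to
$\mu^\ell C_\ell(0,x^0)$. The hypothesis on the dithers in~\cite{GE25} is that
this expansion reduces to $x^0+\varepsilon F(x^0)+R(\varepsilon)$, where $F=f_I$
and $R$ is the remainder after the terms of length $m$. In our notation, it reads
\begin{equation}\label{exc}
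\sum_{\ell=1}^m\mu^\ell C_\ell(0,x)=\varepsilon F(x),
\quad x\in D,\ \varepsilon\in(0,1].
\end{equation}
We then say that the dithers \emph{excite} $F$. Equivalently,
$C_\ell(0,\cdot)=0$ for $1\le\ell<m$ and $C_m(0,\cdot)=F$. In particular,
$F\in C^1$. The expansion serves only to identify the hypothesis, and the proofs
below use~\eqref{exc} alone.

Following~\cite{GZE18,GE26a}, we call $x^*$ \emph{semi-globally practically
exponentially stable} if, for every ball $\overline{B_\delta(x^*)}\subset D$,
there are $\kappa,\gamma>0$ with the following property. For each $\rho>0$ and
all sufficiently small $\varepsilon$, all solutions with $x(0)\in B_\delta(x^*)$
exist for $t\ge0$ and satisfy
\[
\|x(t)-x^*\|\le\kappa\|x(0)-x^*\|e^{-\gamma t}+\rho .
\]

\subsection{Main idea}

Suppose that the state equals $x$ when a fraction $s$ of the current period has
elapsed. Then $\sum_{\ell=0}^m\mu^\ell C_\ell(s,x)$ predicts the state at the
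\emph{end} of this period. The state oscillates, but its prediction is almost
constant until the next period starts. At that moment, by~\eqref{exc}, the
prediction jumps by $\varepsilon F(x)$. We spread this jump evenly over the
period by setting
\begin{equation}\label{H}
H(s,x)=\sum_{\ell=0}^m\mu^\ell C_\ell(s,x)-\varepsilon(1-s)F(x).
\end{equation}
We will see that, along a solution, $H$ is continuous, stays close to $x$, and
has velocity close to $F(x)$.

\section{Main results}

\subsection{Extremum seeking with two inputs}

Let $n=1$, $n_u=2$, and let $I=(1,2,\dots,2)$ have length $m$. The design
of~\cite{GE25} requires that, for some gain $c>0$,
\begin{equation}\label{design}
f_I(x)=-cJ^{(m-1)}(x),\qquad x\in D.
\end{equation}

\begin{assumption}\label{ass}
$J\in C^m(D;\mathbb R)$, $x^*\in D$, and there are $\beta_1,\beta_2>0$ such that,
on $D$,
\begin{align*}
J^{(m-1)}(x)(x-x^*)&\ge\beta_1|x-x^*|^2,\\
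|J^{(m-1)}(x)|&\le\beta_2|x-x^*|.
\end{align*}
\end{assumption}

This is~\cite[Assumption~2]{GE25}, with the misprint $x^0$ read as $x$ (as
in~\cite{GE26a}) and without the bounds on $J$ itself, which we do not need.

\begin{theorem}\label{thm1}
\textit{Let Assumption~\ref{ass} hold, let $f_k=g_k\circ J\in C^m(D;\mathbb R)$,
$k=1,2$, satisfy~\eqref{design}, and let the dithers excite $F=f_I$. Put
$\lambda=c\beta_1$. Then for every $\delta>0$ with
$\overline{B_\delta(x^*)}\subset D$ there are $\sigma,\bar\varepsilon>0$ such
that, for all $\varepsilon\in(0,\bar\varepsilon]$ and $t_0\in\mathbb R$, each
solution of~\eqref{sys} with $x(t_0)\in\overline{B_\delta(x^*)}$ exists for all
$t\ge t_0$ and satisfies
\begin{equation}\label{est}
\|x(t)-x^*\|\le\|x(t_0)-x^*\|e^{-\lambda(t-t_0)}+\sigma\varepsilon^{1/m}.
\end{equation}
In particular, $x^*$ is semi-globally practically exponentially stable.}
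\end{theorem}

\begin{proof}
Assume $x^*=0$, and fix $r>\delta$ with $K=\overline{B_r(0)}\subset D$. We work
on the maximal interval $[t_0,T)$ on which the solution exists and stays in
$B_r(0)$.

\emph{Step 1: the corrected state.}
Let $y(t)=H(s,x(t))$, where $s$ is the fractional part of $t/\varepsilon$. We
have $H(1,x)=x$ by~\eqref{C}, and $H(0,x)=x$ by~\eqref{exc}. Thus $y$, which is
Lipschitz within each period, has no jumps and is locally Lipschitz.

Differentiating~\eqref{C} in $s$ sets $s_\ell=s$ and changes the sign, that is,
$\partial_sC_\ell=-(\partial_xC_{\ell-1})f$ for $\ell\ge1$. Consequently,
\begin{align*}
\varepsilon\dot y&=\mu(\partial_xH)f+\partial_sH\\
&=\sum_{\ell=0}^m\mu^{\ell+1}(\partial_xC_\ell)f
 -\sum_{\ell=1}^m\mu^{\ell}(\partial_xC_{\ell-1})f\\
&\quad-\varepsilon\mu(1-s)(\partial_xF)f+\varepsilon F .
\end{align*}
The two sums cancel except for the term with $\mu^{m+1}=\varepsilon\mu$, so
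\begin{equation}\label{id}
\dot y=F(x)+\mu\big(\partial_xC_m-(1-s)\partial_xF\big)f .
\end{equation}
The functions $C_\ell$, $\partial_xC_m$, $F$, $\partial_xF$ and $f$ are bounded
on $[0,1]\times K$, and $\mu\le1$. Hence~\eqref{H} and~\eqref{id} give
\begin{equation}\label{two}
\|y-x\|\le M\mu,\qquad\|\dot y-F(x)\|\le M\mu,
\end{equation}
with $M$ independent of $\varepsilon$, $t_0$ and the solution.

\emph{Step 2: a linear equation.}
Put $\Lambda=c\beta_2$. By Assumption~\ref{ass}, $F(x(t))=-a(t)x(t)$ with a
measurable $a(t)\in[\lambda,\Lambda]$ (take $a=\lambda$ where $x=0$). Therefore
\begin{equation}\label{lin}
\dot y+a(t)y=\big(\dot y-F(x)\big)+a(t)(y-x).
\end{equation}
By~\eqref{two}, the right-hand side is at most $(1+\Lambda)M\mu$ in absolute
value. Variation of constants yields
\begin{equation}\label{yest}
\|y(t)\|\le\|y(t_0)\|e^{-\lambda(t-t_0)}+(1+\Lambda)M\mu/\lambda .
\end{equation}
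Since $\|y-x\|\le M\mu$, this proves~\eqref{est} on $[t_0,T)$ with
$\sigma=2M+(1+\Lambda)M/\lambda$. Choose $\bar\varepsilon\le1$ such that
$\delta+\sigma\bar\varepsilon^{1/m}<r$. Then~\eqref{est} keeps the solution in a
compact subset of $B_r(0)$, so $T=\infty$.
\end{proof}

\begin{remark}
The proof of~\cite[Theorem~2]{GE26a} starts from the Chen--Fliess formula and
consists of (i)~an existence and displacement estimate on one period, (ii)~a
remainder estimate, (iii)~a recursion for the squared distance, (iv)~separate
arguments inside and outside an auxiliary ball, (v)~an induction over the
periods, and (vi)~an estimate between the sampling instants. Here Step~1 takes
the place of both the formula and~(ii), the continuation argument at the end
takes the place of~(i), and the linear equation~\eqref{lin} replaces (iii)--(vi).
In addition, \eqref{est} reaches an accuracy $\rho$ with $\varepsilon$ of order
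$\rho^m$, whereas the threshold chosen in that proof is of order $\rho^{2m}$ as
$\rho\to0$.
\end{remark}

\subsection{Designs with more inputs or variables}

The proof used neither the number of inputs nor the form of the multi-index $I$.
It therefore proves, word for word, the version with $m$ inputs and an arbitrary
$I\in\{1,\dots,m\}^m$, which is~\cite[Theorem~2]{GE25}. A small change in Step~2
also removes the restriction $n=1$.

\begin{theorem}\label{thm2}
\textit{Let $n,n_u\ge1$ and $f_1,\dots,f_{n_u}\in C^m(D;\mathbb R^n)$. Suppose
that the dithers excite a vector field $F$ such that, for some $x^*\in D$ and
$\lambda>0$,
\[
(x-x^*)^TF(x)\le-\lambda\|x-x^*\|^2,\qquad x\in D.
\]
Then the conclusion of Theorem~\ref{thm1} holds with this $\lambda$.}
\end{theorem}

\begin{proof}
Assume $x^*=0$ and take $\delta<r<r'$ with $\overline{B_{r'}(0)}\subset D$. Let
$\Lambda$ be a Lipschitz constant of $F$ on this closed ball. Step~1 is
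unchanged. If $M\mu\le r'-r$, then $y\in\overline{B_{r'}(0)}$, and~\eqref{two}
gives $\|\dot y-F(y)\|\le(1+\Lambda)M\mu$. Hence
\[
\tfrac{d}{dt}\|y\|\le-\lambda\|y\|+(1+\Lambda)M\mu
\]
almost everywhere (at a zero of $y$, the derivative of $\|y\|$ vanishes whenever
it exists). This implies~\eqref{yest}, and the proof ends as before.
\end{proof}

\section{Illustrative example}

The system simulated in~\cite{GE25} shows that neither the rate nor the order of
the residual in~\eqref{est} can be improved in general. It has $m=4$,
$D=\mathbb R$, $f_1=J=(x-1)^4$, $f_2=1$, and
\[
v_1(s)=6b\sin6\pi s,\quad v_2(s)=2b\cos2\pi s,\quad b=(2\pi)^{3/4}.
\]

We first check~\eqref{exc}. Let $V_k(s)=\int_0^sv_k$, and let
$S(k_1\dots k_\ell)$ be the integral in~\eqref{C} at $s=0$. Since $V_k(1)=0$,
this integral vanishes if all the indices coincide. If one index $j$ stands
between $p$ and $q$ copies of the other index $i$, then
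\[
S(i^p\,j\,i^q)=\frac{(-1)^p}{p!\,q!}\int_0^1V_i^{p+q}v_j\,ds .
\]
Here $V_1$ has period $1/3$ and $V_2=(b/\pi)\sin2\pi s$. By orthogonality, the
only nonzero integral on the right with $p+q\le3$ is $\int_0^1V_2^3v_1\,ds=-6$.
For the same reason, $P=\int_0^1V_1v_1V_2^2\,ds$ and
$Q=\frac12\big(\int_0^1v_1V_2\,ds\big)^2$ vanish. Integration by parts gives
\[
S(1122)=-\tfrac P2,\quad S(1221)=-Q,\quad S(1212)=P+Q,
\]
and exchanging the indices $1$ and $2$ only replaces $P$ by $-P$. Finally, $f_2$
is constant, so the terms of~\eqref{C} with $k_1=2$ and $\ell\ge2$ vanish. Only
$S(1222)=-1$ contributes, and~\eqref{exc} holds with $F=f_I=-J^{(3)}=-24(x-1)$.

Theorem~\ref{thm1} thus applies with $\lambda=24$. Moreover, $a(t)\equiv24$
in~\eqref{lin}, so variation of constants gives the two-sided estimate
\[
\big|x(t)-1-(x(0)-1)e^{-24t}\big|\le\sigma\varepsilon^{1/4},\qquad t\ge0 .
\]
Letting $\varepsilon\to0$ shows that no larger rate is possible. For the solution
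with $x(0)=1$, the same estimate gives $J(x(t))=O(\varepsilon)$. Integration
of~\eqref{sys} then shows that $x$ increases by
$(b/\pi)\varepsilon^{1/4}+O(\varepsilon^{5/4})$ during the first quarter of every
period. Hence the exponent $1/4$ cannot be increased either.

\section{Conclusions \& Future Work}

The stability theorem of~\cite{GE25} follows from the single
identity~\eqref{id}. The excitation hypothesis makes the corrected state
continuous, and Assumption~\ref{ass} turns the identity into a stable linear
equation with forcing of order $\varepsilon^{1/m}$.

We have considered only dithers with a common scaling in $\varepsilon$. The
mixed-order designs of~\cite[Theorem~3]{GE25} and~\cite{GE26b} are not treated
here, and it would be natural to adapt~\eqref{H} to them. Another question is
whether~\eqref{id} can guide the choice of vector fields vanishing at $x^*$,
which is proposed in~\cite{GE25} as a way to remove the residual error.

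\end{document}
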